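# Approximating Martin's Bound with Few Flows in Multiobjective Spanning Tree Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compact formulations of the Ordered Weighted Average (OWA) Spanning Tree Problem use either Martin's tree model, which is exact but has size $O(nm)$, or a model of size $O(m)$ whose bound can be too small by a factor of order $n$. We show that a slightly weaker bound than Martin's can be obtained with a number of flows governed by the number $p$ of objectives. We construct a random formulation of size $2^{O(1/\varepsilon)}pm\log^3 n$ that is always valid and does not depend on the costs. For any $p$ non-negative cost vectors fixed in advance, with probability at least $1-1/n$, relaxing its edge variables gives at least $1-\varepsilon$ times Martin's bound, for all non-negative OWA weights at once. In contrast, a bounded gap on complete graphs requires $\Omega(n)$ of the classical blocks, even for one objective. We also give a formulation of size $O(\varepsilon^{-4}n^2\log n)$ that enforces all subtour elimination constraints up to a factor $1+\varepsilon$, with no probability of failure.

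**Keywords:** Multiobjective optimization, Ordered weighted average, Spanning trees, Extended formulations.

## 1 Introduction

When spanning trees are part of a hard optimization problem, a solver pays for their linear description at every node of the search. The size of that description must therefore be weighed against its bound. Fernández et al. (2017), following Galand and Spanjaard (2012), studied this choice for the Ordered Weighted Average Spanning Tree Problem (OWASTP). They found the integral model of Martin (1991), with one arborescence per node, too heavy. Their remedy was to keep one arborescence and restore integrality with exponentially many dicut inequalities. Their small compact alternatives, the flow model (Gavish, 1983) and the Miller–Tucker–Zemlin (MTZ) model (Miller et al., 1960), have weak relaxations.

However, OWASTP sees a fractional tree only through $p$ numbers, and $p$ is usually much smaller than the number $n$ of nodes. This suggests our question. *If only the $p$ objective values have to be nearly right, can the $n$ arborescences be replaced by roughly $p$ flows, chosen without knowing the costs?*

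Exact descriptions leave little room for savings. The bound $O(n^3)$ of Wong (1980) and Martin (1991) has been improved for planar graphs and minor-closed classes (Williams, 2002; Aprile et al., 2021). On complete graphs, however, Pokutta and Pelleriti (2026) have proved that $\Omega(n^3/\log^7 n)$ inequalities are necessary. Pokutta (2026) deals with exact and approximate formulations under a symmetry requirement, which is not imposed here. Van Vyve and Wolsey (2006) proposed truncating large extended formulations to trade strength for size. Khoshkhah and Theis (2018) compressed one node in each of Martin's triples, and so covered the support of the slack matrix with $O(n^2\log n)$ rectangles. Such a cover does not give a formulation. To the best of our knowledge, no formulation of almost linear size was known to approach Martin's bound on general graphs.

We answer the question affirmatively for non-negative costs, up to a factor $2^{O(1/\varepsilon)}\log^3 n$. Specifically, we obtain (1) a random formulation of size $2^{O(1/\varepsilon)}pm\log^3 n$ that, with high probability, preserves all $p$ objectives within a factor $1-\varepsilon$; (2) a $(1+\varepsilon)$-approximation of the forest polytope of size $O(\varepsilon^{-4}n^2\log n)$; (3) a variant of (1) whose size is polynomial in $1/\varepsilon$; and (4) a proof that sampling Martin's roots, or adding MTZ systems and flows with fixed supplies, cannot achieve (1).

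Several tools are borrowed. Isolating one element of a set by sampling at geometric rates goes back to Valiant and Vazirani (1986). Treating all cuts that isolate one terminal with logarithmically many flows is an algorithmic idea of Li and Panigrahi (2020). The disjoint descending paths in Property 4 are those used by Borchers and Du (1997) for restricted Steiner trees. The form of the guarantee in (1) is that of oblivious subspace embeddings (Sarlós, 2006).

Section 2 defines the accuracy of a formulation and reduces it to a limited family of node sets. Section 3 presents the formulations, and Section 4 compares them with the classical ones. Section 5 concludes.

## 2 Problem definition

Let $G=(V,E)$ be a simple connected graph with $n\ge3$ nodes and $m$ edges, and fix a root $r\in V$. The arc set $A$ contains both orientations of every edge. For $S\subseteq V$, we write $E(S)$ for the edges inside $S$, and $\delta^+(S)$ and $\delta^-(S)$ for the arcs leaving and entering $S$. For a partition $\Pi$ of $V$, the set $\delta(\Pi)$ contains the edges that join different classes. Sums are abbreviated as $x(F)=\sum_{e\in F}x_e$.

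Let $C\in\mathbb R_+^{p\times m}$ and $\omega\in\mathbb R^p_+$. The value $OWA_{(C,\omega)}(x)$ is the scalar product of $\omega$ with the vector $Cx$ sorted non-increasingly. OWASTP minimizes this value over the incidence vectors of spanning trees.

A *formulation* $\mathcal T$ is a linear system in $x$ and additional continuous variables, whose feasible binary vectors $x$ are exactly the spanning trees. Its *size* is its total number of variables, constraints and non-zero coefficients. We denote by $P_x(\mathcal T)$ the projection of its relaxation onto $x$. For Martin's formulation $\mathcal T^{km}$, this projection is the spanning tree polytope.

To cover branching, we define a *fixing* $F=(F_0,F_1)$ as a set of conditions $x_e=0$, $e\in F_0$, and $x_e=1$, $e\in F_1$, that some spanning tree satisfies. Its *depth* is $|F_0|+|F_1|$. Let $P_x^F(\mathcal T)$ be the part of $P_x(\mathcal T)$ that satisfies $F$.

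**Definition.** A formulation $\mathcal T$ is *$(\varepsilon,\ell)$-accurate for $C$* if, for every fixing $F$ of depth at most $\ell$ and every $x\in P_x^F(\mathcal T)$, there is $\bar x\in P_x^F(\mathcal T^{km})$ with
$$(1-\varepsilon)\,C\bar x\le Cx .$$

The case $\ell=0$ concerns the root relaxation. Throughout, $0<\varepsilon<1$. Let $B_\omega^F(\mathcal T)$ be the minimum of $OWA_{(C,\omega)}$ over $P_x^F(\mathcal T)$.

**Property 1.** *If $\mathcal T$ is $(\varepsilon,\ell)$-accurate for $C$, then for all $\omega\ge0$ and all fixings $F$ of depth at most $\ell$,*
$$(1-\varepsilon)B_\omega^F(\mathcal T^{km})\le B^F_\omega(\mathcal T)\le B_\omega^F(\mathcal T^{km}).$$

*Proof.* The OWA is a non-decreasing and positively homogeneous function of $Cx$, which gives the first inequality. The second holds because $P_x(\mathcal T)$ contains the spanning tree polytope. □

**Remark 1.** For non-increasing weights, $B^F_\omega$ is the linear programming bound of the linearization of Ogryczak and Tamir (2003). For arbitrary weights, it is the bound with continuous edge variables and binary sorting variables. If the sorting variables of model $F^\theta$ of Fernández et al. (2017) are also relaxed, its value is still non-decreasing in $Cx$, but need not be homogeneous. Accuracy then gives at least the bound that Martin's model gives for the costs $(1-\varepsilon)C$, with the same big-$M$ constant.

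Only some node sets matter for accuracy. Call $S\subseteq V\setminus\{r\}$ *critical* if it is the node set of a component of
$$\big(V,\;F_1\cup\{e\notin F_0:(\lambda^tC)_e\le\tau\}\big)$$
for some $\lambda\in\mathbb R^p_+$, some $\tau\ge0$ and some fixing of depth at most $\ell$.

**Property 2.** *There are at most $N=n(2m+1)^{p+\ell+1}$ critical sets. Moreover, $\mathcal T$ is $(\varepsilon,\ell)$-accurate for $C$ if every $x\in P_x(\mathcal T)$ is non-negative and satisfies*
$$x(\delta(\Pi))\ge(1-\varepsilon)(|\Pi|-1)\tag{1}$$
*for every partition $\Pi$ whose classes, except the one containing $r$, are critical.*

*Proof.* Half-spaces of $\mathbb R^p$ have Vapnik–Chervonenkis dimension $p+1$. Hence they cut at most $(m+1)^{p+1}$ subsets out of the $m$ columns of $C$ (Sauer, 1972). There are at most $(2m+1)^\ell$ fixings, and each graph has at most $n$ components. This proves the first statement.

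Suppose that no suitable $\bar x$ exists for some $x\in P_x^F(\mathcal T)$. Then $Cx$ lies outside the polyhedron $(1-\varepsilon)CP_x^F(\mathcal T^{km})+\mathbb R^p_+$. Separation gives $\lambda\ge0$ such that $c=\lambda^tC$ satisfies
$$cx<(1-\varepsilon)\,c(T)\quad\text{for every spanning tree $T$ that satisfies $F$.}\tag{2}$$

Choose $\Lambda>\max_ec_e$. Let $c'$ equal $0$ on $F_1$, $\Lambda$ on $F_0$, and $c$ elsewhere. Run the algorithm of Kruskal (1956) on $c'$, starting with the edges of $F_1$. Since $F_1$ is a forest and $G-F_0$ is connected, the resulting tree $T$ satisfies $F$.

For $0\le\tau<\Lambda$, let $\Pi_\tau$ be the partition into components of $(V,\{e:c'_e\le\tau\})$. Its classes not containing $r$ are critical. Every edge of $\delta(\Pi_\tau)$ has $c'_e>\tau$, and $T$ has exactly $|\Pi_\tau|-1$ edges with $c'_e>\tau$. By (1),
$$c'x=\int_0^\Lambda x(\{e:c'_e>\tau\})\,d\tau\ \ge\ (1-\varepsilon)\int_0^\Lambda(|\Pi_\tau|-1)\,d\tau=(1-\varepsilon)\,c'(T).$$
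As $cx=c(F_1)+c'x$ and $c(T)=c(F_1)+c'(T)$, this contradicts (2). □

Listing the critical sets would require knowledge of $C$, and the bound $N$ is exponential in $p$. Our random formulations use only $\log N$.

## 3 OWASTP formulations

All our formulations extend the following system, of size $O(m)$:

$$
\begin{aligned}
\mathcal T^0:\quad &q_{uv}+q_{vu}=x_{uv}&&(u,v)\in E&&\text{(3a)}\\
&q(\delta^+(u))=1&&u\in V\setminus\{r\}&&\text{(3b)}\\
&q(\delta^+(r))=0,\quad q\ge0&&&&\text{(3c)}\\
&x\in P_x(\mathcal T^{flow}).&&&&\text{(3d)}
\end{aligned}
$$

Constraints (3a)–(3c) describe the single arborescence, directed towards $r$, that Fernández et al. (2017) retain from Martin's model. Condition (3d) stands for the usual flow model: $0\le x\le1$, $x(E)=n-1$, and $r$ sends one unit to each other node with capacities $(n-1)x_e$. It forces every binary $x$ to be a spanning tree. Consequently, an extension of $\mathcal T^0$ is a formulation as soon as every spanning tree satisfies it.

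We will refer to nodes by colors. A list $H$ of maps $h:V\to K$ is *$\mu$-separating* if any two distinct nodes receive the same color under at most $\mu|H|$ of the maps. The next fact is standard.

**Property 3.** *For $0<\mu<1$, there is a $\mu$-separating list with $|H||K|=O(\mu^{-2}\log n)$. It can be found in expected time polynomial in $n$ and $1/\mu$.*

*Proof.* Take $|K|=\lceil2/\mu\rceil$ and $|H|=\lceil12\mu^{-1}\ln n\rceil$, and choose all colors independently and uniformly. By Chernoff's bound, a given pair agrees more than $\mu|H|$ times with probability at most $e^{-\mu|H|/6}\le n^{-2}$. So the list is separating with probability at least $1/2$. We check all pairs and repeat if necessary. □

### 3.1 A formulation with isolating flows

Let $d\ge3$ be an integer, and let $H$ be $\mu$-separating with $\mu=1/(d^22^d)$. Let $\mathcal U$ be any family of subsets of $V\setminus\{r\}$. For $U\in\mathcal U$, $h\in H$ and $k\in K$, we introduce a flow $\varphi^{Uhk}$ on $A$, and abbreviate its net outflow at $v$ by
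$$b_v^{Uhk}=\varphi^{Uhk}(\delta^+(v))-\varphi^{Uhk}(\delta^-(v)).$$
Formulation $\mathcal T^{iso}$ consists of $\mathcal T^0$ and, for every $U\in\mathcal U$,

$$
\begin{aligned}
&0\le\varphi_{uv}^{Uhk}\le q_{uv}+\tfrac1d\,q_{vu}&&(u,v)\in A,\ h\in H,\ k\in K&&\text{(4a)}\\
&b_v^{Uhk}=0&&v\notin U\cup\{r\},\ h\in H,\ k\in K&&\text{(4b)}\\
&\frac1{|H|}\sum_{h\in H}b_a^{U,h,h(a)}\ge1-\frac2d&&a\in U.&&\text{(4c)}
\end{aligned}
$$

By (4a), a flow may follow the arborescence at full capacity, or run against it at capacity $1/d$. By (4b), it starts and ends only in $U\cup\{r\}$. Constraints (4c) require each node of $U$ to emit almost one unit of its own color, on average over the colorings. The supplies are thus variables, and they may depend on the tree.

Validity is the main difficulty, because paths from nodes of the same color merge on their way to the root. The reverse capacity lets each path dispose of its flow before it meets too many others.

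**Property 4.** *For every family $\mathcal U$, every spanning tree extends to a solution of $\mathcal T^{iso}$.*

*Proof.* Let $T$ be a spanning tree rooted at $r$, and set $q_{uv}=1$ exactly when $v$ is the parent of $u$. Then (4a) gives each edge of $T$ capacity $1$ upwards and $1/d$ downwards. Fix $U\in\mathcal U$. If $U$ is empty, take zero flows.

*An auxiliary tree.* Attach to each $a\in U$ a new leaf, regarded as a copy of $a$. Delete the nodes of $T$ that have no new leaf below them. Split each node with more than two children into a path of copies, each with two children. We obtain a rooted tree $B$ in which every node has at most two children, and we identify its leaves with $U$. Contracting the edges between copies of the same node gives a subtree of $T$. It is therefore enough to construct the flows in $B$, with capacities $1$ upwards and $1/d$ downwards.

*Drains.* A *fork* is a node of $B$ with two children, which we call left and right. The *drain* of a fork $f$ is the path that goes from $f$ to its left child and then descends to a leaf, taking the right child at every later fork. Different drains have no common edge. Indeed, if $e$ lies on the drain of $f$, then $f$ is the last fork at which the path from the root through $e$ turns left. So $e$ determines $f$.

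*Routes.* For a leaf $a$, let $f_1(a),f_2(a),\dots$ be the forks met when climbing from $a$. The *route* of $a$ is the sum of $d$ flows of value $1/d$. The $i$-th one climbs from $a$ to $f_i(a)$ and then descends the drain of $f_i(a)$. If $f_i(a)$ does not exist, it climbs to the root and ends there. Since drains are edge-disjoint, a single route respects the capacities.

*Conflicts.* Two distinct leaves *conflict* if some fork is among the first $d$ forks of both. Routes of non-conflicting leaves share no arc:

- A common downward arc lies on a unique drain, whose fork is among the first $d$ of both leaves.
- If there is a common upward arc, both routes climb through the lowest common ancestor of the two leaves. This node is a fork, and a route climbs through no fork beyond its first $d$.

A fork is among the first $d$ forks of at most $2^d$ leaves. Hence each leaf conflicts with at most $d2^d$ others.

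*The flows.* Call $a$ *free for $h$* if no leaf in conflict with $a$ has color $h(a)$. Let $\varphi^{Uhk}$ be the sum of the routes of the leaves that are free for $h$ and have color $k$. These routes share no arc, so (4a) holds. They start at leaves and end at leaves or at the root, so (4b) holds.

In the flow $\varphi^{U,h,h(a)}$, one unit leaves $a$ if $a$ is free. Whether or not it is free, at most $1/d$ enters $a$, because a leaf has one incoming arc. Finally, $a$ fails to be free for at most a fraction $\mu d2^d=1/d$ of the maps in $H$. This gives (4c). □

We say that $\mathcal U$ *isolates* $S$ if $|S\cap U|=1$ for some $U\in\mathcal U$.

**Property 5.** *Let $\Pi$ be a partition of $V$ such that $\mathcal U$ isolates every class not containing $r$. Then every $x\in P_x(\mathcal T^{iso})$ satisfies*
$$x(\delta(\Pi))\ge\frac{d-2}{d+1}\,(|\Pi|-1).$$

*Proof.* Let $S$ be a class with $r\notin S$, and let $S\cap U=\{a\}$. By (4b), the net outflow of $\varphi^{U,h,h(a)}$ from $S$ equals $b_a^{U,h,h(a)}$. Bounding it by (4a), averaging over $h$ and using (4c), we get
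$$q(\delta^+(S))+\tfrac1d\,q(\delta^-(S))\ge1-\tfrac2d.$$
Add these inequalities over the $|\Pi|-1$ classes. An arc between classes leaves one class and enters one. By (3a), the left-hand sides thus add up to at most $(1+1/d)\,x(\delta(\Pi))$. □

We now choose $\mathcal U$. Let $\rho=\lceil5\ln(nN)\rceil$. For each $j=1,\dots,\lceil\log_2n\rceil+1$, draw $\rho$ independent sets, each containing every node of $V\setminus\{r\}$ independently with probability $2^{-j}$.

**Theorem 1.** *Let $d=\lceil3/\varepsilon\rceil$ and draw $\mathcal U$ as above. For every outcome, $\mathcal T^{iso}$ is a formulation of size*
$$O\big(d^44^d(p+\ell)\,m\log^3n\big).$$
*For each fixed $C\in\mathbb R_+^{p\times m}$, it is $(\varepsilon,\ell)$-accurate for $C$ with probability at least $1-1/n$.*

*Proof.* Validity is Property 4. We have $|\mathcal U|=O((p+\ell)\log^2n)$. Each set contributes $|H||K|=O(d^44^d\log n)$ flows, each of size $O(m)$.

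Let $S$ be a critical set with $s$ nodes. One of the sampling rates $\pi=2^{-j}$ satisfies $1/4<s\pi\le1/2$. A set drawn at this rate meets $S$ in exactly one node with probability
$$s\pi(1-\pi)^{s-1}\ge s\pi(1-s\pi)\ge\tfrac3{16}.$$
So $S$ is not isolated with probability at most $(13/16)^\rho\le e^{-\rho/5}\le1/(nN)$. Hence all critical sets are isolated with probability at least $1-1/n$. In that event Property 5 gives (1), since $(d-2)/(d+1)\ge1-\varepsilon$, and Property 2 applies. □

Theorem 1 places no bound on the ratio between costs. Taking $\varepsilon$ of order $1/\log\log n$ and applying Property 1 gives the following.

**Corollary 1.** *There is a random formulation with $p\,(\log n)^{O(1)}$ flows such that, for each fixed $C\in\mathbb R_+^{p\times m}$, with probability at least $1-1/n$, its root bound $B_\omega$ is at least $1-O(1/\log\log n)$ times that of Martin's model for all $\omega\ge0$.*

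### 3.2 A formulation with colored arc heads

Our second formulation has a guarantee that holds with certainty. It keeps one commodity per node, but records only the color of the head of each arc. The flow is also damped at every step, which limits the error caused by nodes of equal color.

Let $0<\eta<1$, let $H$ be $\eta^2$-separating, and put $V'=V\setminus\{r\}$. Formulation $\mathcal T^{col}$ consists of $\mathcal T^0$ and the following constraints, for all $a,u\in V'$, $h\in H$ and $k\in K$:

$$
\begin{aligned}
&0\le w_{av}\le1\quad(v\in V),\qquad\sum_{v\in V}w_{av}\le1/\eta&&\text{(5a)}\\
&0\le\psi_{au}^{hk}\le\bar q_u^{hk},\qquad\bar q_u^{hk}=\sum_{(u,v)\in A:\,h(v)=k}q_{uv}&&\text{(5b)}\\
&\sum_{k'\in K}\psi_{au}^{hk'}=w_{au}&&\text{(5c)}\\
&\sum_{v:\,h(v)=k}w_{av}=\mathbf 1[h(a)=k]+(1-\eta)\sum_{v\in V'}\psi_{av}^{hk}.&&\text{(5d)}
\end{aligned}
$$

Variable $w_{av}$ is the amount of commodity $a$ that reaches $v$. Variable $\psi^{hk}_{au}$ is the amount that $u$ forwards to nodes of color $k$. Constraints (5b) are capacities, (5c) makes each node forward what it holds, and (5d) is the balance equation of a whole color class. By Property 3, the size is $O(n^2|H||K|)=O(\eta^{-4}n^2\log n)$.

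**Property 6.** *$\mathcal T^{col}$ is a formulation. Every solution of its relaxation satisfies*
$$q(\delta^+(S))\ge1-2\eta|S|\qquad\emptyset\ne S\subseteq V'.$$

*Proof.* Take a spanning tree rooted at $r$. Put $w_{av}=(1-\eta)^j$ if $v$ is the ancestor of $a$ at distance $j\ge0$, and $w_{av}=0$ otherwise. Put $\psi_{au}^{hk}=w_{au}$ if the parent of $u$ has color $k$ under $h$, and $\psi_{au}^{hk}=0$ otherwise. Constraints (5a)–(5c) are immediate. Constraints (5d) follow by adding, over a color class, the identities
$$w_{av}=\mathbf 1[v=a]+(1-\eta)\sum_{u\text{ child of }v}w_{au}.$$

Now take any solution of the relaxation, a non-empty set $S\subseteq V'$ and a node $a\in S$. Let $Z_h=\{v\notin S:h(v)\in h(S)\}$. Each node belongs to $Z_h$ for at most a fraction $\eta^2|S|$ of the maps. By (5a), some $h$ therefore satisfies $w_a(Z_h)\le\eta|S|$. Fix this $h$.

A node whose color is outside $h(S)$ is outside $S$. Hence (5b) and (5c) give
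$$\sum_{u\in S}\sum_{k\in h(S)}\psi_{au}^{hk}\ge w_a(S)-q(\delta^+(S)).$$
Adding (5d) over $k\in h(S)$, we obtain
$$w_a(S)+w_a(Z_h)\ge1+(1-\eta)\big(w_a(S)-q(\delta^+(S))\big).$$
Thus $(1-\eta)\,q(\delta^+(S))\ge1-\eta\,w_a(S)-w_a(Z_h)\ge1-2\eta|S|$. Since $q\ge0$, the result follows. □

**Theorem 2.** *With $\eta=\varepsilon/4$, formulation $\mathcal T^{col}$ has size $O(\varepsilon^{-4}n^2\log n)$, and every $x\in P_x(\mathcal T^{col})$ satisfies*
$$x(E(S))\le(1+\varepsilon)(|S|-1)\qquad\emptyset\ne S\subseteq V.$$
*Moreover, for each such $x$ there is $\bar x\in P_x(\mathcal T^{km})$ with $C\bar x\le(1+\varepsilon\Delta)\,Cx$ for every matrix $C$ with entries in $[1,\Delta]$, whatever its number of rows.*

*Proof.* The inequality is trivial if $|S|=1$, and follows from (3a)–(3c) if $r\in S$. Otherwise, Property 6 and $|S|\le2(|S|-1)$ give
$$x(E(S))=|S|-q(\delta^+(S))\le|S|-1+2\eta|S|\le(1+\varepsilon)(|S|-1).$$

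The forest polytope is described by $x\ge0$ and $x(E(S))\le|S|-1$ for non-empty $S$ (Edmonds, 1971). So $x/(1+\varepsilon)$ is a convex combination of forests. Extending each of them to a spanning tree gives $\bar x\ge x/(1+\varepsilon)$. The entries of the difference add up to $\varepsilon(n-1)/(1+\varepsilon)$. For a row $c$ of $C$ we have $cx\ge n-1$, and hence $c\bar x\le cx+\varepsilon\Delta(n-1)\le(1+\varepsilon\Delta)\,cx$. □

Adding variables $x'$ with $0\le x'\le x$ and projecting onto $x'$ gives a purely polyhedral statement.

**Corollary 2.** *The forest polytope $Q$ of $G$ satisfies $Q\subseteq Q'\subseteq(1+\varepsilon)Q$ for a polytope $Q'$ that has an extended formulation of size $O(\varepsilon^{-4}n^2\log n)$.*

The spanning tree polytope is a face of $Q$. So, on complete graphs, an exact formulation of $Q$ needs size $\Omega(n^3/\log^7n)$ (Pokutta and Pelleriti, 2026), whereas any fixed relative error allows almost quadratic size.

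### 3.3 An enhancement for high precision

For very small $\varepsilon$, the exponential factor in Theorem 1 can be avoided by reinforcing $\mathcal T^{col}$ with some of Wong's commodities.

**Theorem 3.** *Let $p'=p+\ell+1$. There is a random formulation of size $O\big(n^2(np'/\varepsilon)^{4/5}\log n\big)$, valid for every outcome, that is $(\varepsilon,\ell)$-accurate for each fixed $C\in\mathbb R_+^{p\times m}$ with probability at least $1-1/n$.*

*Proof.* Let $s=(np'\varepsilon^4)^{1/5}$, so that $(s/\varepsilon)^4=np'/s=(np'/\varepsilon)^{4/5}$. If $s<1$, Martin's formulation has the required size. Otherwise, take $\mathcal T^{col}$ with $\eta=\varepsilon/(2s)$. Draw $\lceil(n/s)\ln(nN)\rceil$ nodes of $V'$ independently and uniformly. For each of them, add a separate unit flow to $r$ with capacities $q$. Every spanning tree remains feasible, and the size is as stated.

By Property 6, $q(\delta^+(S))\ge1-\varepsilon$ for every critical set with at most $s$ nodes. A larger critical set contains no drawn node with probability at most $1/(nN)$. If it contains one, then $q(\delta^+(S))\ge1$. So, with probability at least $1-1/n$, the formulation implies $q(\delta^+(S))\ge1-\varepsilon$ for all critical sets. Adding over the classes of a partition gives (1), and Property 2 applies. □

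For example, for fixed $p$ and $\ell$, a relative error of $n^{-1/5}$ is attained with size $O(n^{2.96}\log n)$.

## 4 Comparison of formulations

One may ask whether sampling Martin's roots, or intersecting the small classical models, would do as well as $\mathcal T^{iso}$. We show that it would not. A *classical block* is one of the following systems, with its own auxiliary variables:

- Martin's constraints for one root, that is, (3a)–(3c) for some choice of $r$.
- The MTZ relaxation for one root. It splits $x_{uv}=y_{uv}+y_{vu}$ with $y\ge0$ and in-degree $1$ at each non-root node, and imposes $l_v\ge l_u+1-n(1-y_{uv})$. The root has label $1$ and the other labels lie in $[2,n]$.
- A flow with a fixed supply vector $b$ and constraints $\varphi_{uv}+\varphi_{vu}\le M_{uv}x_{uv}$, where the constants $M_{uv}$ leave every spanning tree feasible.

**Property 7.** *Let $G$ be complete, $n\ge4$ and $\gamma>1$. Consider a random relaxation that consists of $0\le x\le1$, $x(E)=n-1$ and at most $\nu$ classical blocks. Suppose that, for each cost vector in $\{0,1\}^m$ with optimum $1$, its bound exceeds $1/\gamma$ with probability at least $1/2$. Then $\nu\ge\lfloor n/3\rfloor/(8\gamma)$.*

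*Proof.* First, every flow block has $M_{uv}\ge\|b\|_1/4$. Indeed, for $X\subseteq V\setminus\{u,v\}$, some spanning tree has $(u,v)$ as its only edge leaving $X\cup\{u\}$. Hence $M_{uv}\ge|b_u+b(X)|$. The choices $X=\emptyset$ and $X=V\setminus\{u,v\}$ give $|b_u|,|b_v|\le M_{uv}$. Taking for $X$ the remaining nodes of positive supply, and then those of negative supply, gives $\sum_{a\ne u,v}|b_a|\le2M_{uv}$.

Fix $\lfloor n/3\rfloor$ disjoint triples of nodes. A Martin or MTZ block *guards* the triple containing its root. A flow block guards the triples $S$ with $|b(S)|>\|b\|_1/(4\gamma)$. Each block guards at most $4\gamma$ triples.

For a triple $S$, give cost $1$ to the edges between $S$ and $V\setminus S$, and cost $0$ to the others. The optimum is $1$. We claim that the bound is at most $1/\gamma$ if $S$ is unguarded.

Let $x^0$ consist of the triangle on $S$ and a spanning tree of $V\setminus S$. Let $x^1$ be the spanning tree obtained by replacing one triangle edge with an edge $g$ leaving $S$. The point $x=(1-1/\gamma)x^0+x^1/\gamma$ has cost $1/\gamma$ and satisfies $0\le x\le1$ and $x(E)=n-1$.

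The vector $x^0$ satisfies every Martin or MTZ block rooted outside $S$. To see this, give value $1/2$ to the six arcs of the triangle and label $2$ to its nodes, and treat the tree on $V\setminus S$ as usual. By convexity, $x$ satisfies these blocks too.

For a flow block, use the flow of the tree $x^1$, with opposite flows cancelled. All edges of this tree except $g$ have $x_e=1$, and $g$ carries $|b(S)|\le M_g/\gamma=M_gx_g$. This proves the claim.

Each triple must therefore be guarded with probability at least $1/2$. Taking expectations gives $4\gamma\nu\ge\lfloor n/3\rfloor/2$. □

Table 1 summarizes the comparison.

| Formulation | Size | Guarantee |
|---|---|---|
| $\mathcal T^{km}$ | $O(n^3)$ | exact |
| $\nu$ classical blocks | $\Theta(\nu n^2)$ | gap $\Omega(n/\nu)$ on some instance with $p=1$ |
| $\mathcal T^{iso}$ | $2^{O(1/\varepsilon)}pn^2\log^3n$ | factor $1-\varepsilon$ for each fixed $C\ge0$, with probability at least $1-1/n$ |
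| Reinforced $\mathcal T^{col}$ | $O(n^2(np/\varepsilon)^{4/5}\log n)$ | as for $\mathcal T^{iso}$ |
| $\mathcal T^{col}$ | $O(\varepsilon^{-4}n^2\log n)$ | all subtour constraints within a factor $1+\varepsilon$ |

*Table 1: Root relaxations on complete graphs.*

## 5 Conclusions

For non-negative costs and a fixed relative error, Martin's bound for OWASTP can be obtained, with high probability, from $O(p\log^3n)$ flows instead of $n$ arborescences. The flows are chosen without looking at the costs or the weights. An unlucky choice weakens the bound but never changes the integer optimum. What the classical models lack is supplies that depend on the tree. A second construction shows that the nearly cubic size needed to describe forests exactly drops to nearly quadratic under any fixed relative error.

These results are asymptotic. With the constants proved here, the new formulations are larger than Martin's on graphs with a hundred nodes, and we report no computational experiments. We have not shown that the linear dependence on $p$ or the exponential dependence on $1/\varepsilon$ in Theorem 1 is necessary.
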